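# The Limits of Fixed-Partition Planning for Guaranteed Targeted Display Advertising

Claude

*Autonomous unpublished manuscript*

Turner (2012) plans guaranteed display advertising with a quadratic transportation problem. He shrinks it by grouping viewer types into inventory blocks and giving each campaign one weight per block. We determine how well these weights can be chosen in polynomial time when the blocks are fixed. Suppose that at most $D$ campaigns target any viewer type, and let $\kappa=0.1544\ldots$ be an explicit constant. For every $\varepsilon>0$ and all large $D$, the aggregate problem is NP-hard to approximate within a factor of $(\kappa-\varepsilon)D/\ln D$. This holds with two blocks, even if the plan may miss a fraction $c_\varepsilon/\ln D$ of the total impression goal. The constant is sharp: scaling weights while ignoring the partition achieves a factor of $(\kappa+o(1))D/\ln D$, and misses at most a fraction $\delta$ of the total goal, in time polynomial in the input size and $1/\delta$. For small constant $\delta$ and $D$ large in terms of $\delta$, the best polynomial-time factor is $D^{1-\delta+o(\delta)}$ unless P = NP.

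*Key words:* guaranteed targeted display advertising, aggregation, hardness of approximation, matrix scaling

## 1. Introduction

An ad network that guarantees impressions must divide a very large number of audience segments among its campaigns. Turner (2012) models this decision as a transportation problem whose quadratic objective rewards spreading each campaign over its audience. To reduce the problem's size, he groups the segments, called viewer types, into inventory blocks. The planner picks one weight for each campaign and block. A viewer type is divided according to its block's weights, which are scaled down if they sum to more than one.

Turner studies two settings. In one, the planner may split blocks, and his algorithm reaches an optimal plan. In the other, the blocks are fixed, for instance because sales or forecasting depends on them. There he offers a scaling heuristic and a bound that assesses its output after the fact. The heuristic does well on random instances but has no worst-case guarantee.

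We ask how much better any efficient method for fixed blocks could be. The answer depends on the *overlap* $D$, the largest number of campaigns that target one viewer type, and on the constant

$$\kappa=\frac{(2r-1)^2}{2r}=0.1544\ldots,\qquad\text{where } r=0.7388\ldots\text{ solves } 2r=1+\exp(-r). \tag{1}$$

We prove three results.

- **A guarantee (Theorem 1).** For $D\ge4000$, scaling from a single block costs at most $\kappa D/(\ln D-2)+50$ times the unaggregated optimum. It meets all but a fraction $\delta$ of the total goal in time polynomial in the input size and $1/\delta$. Its weights are valid for every partition.
- **A matching lower bound (Theorem 2).** With two blocks and $D$ large in terms of $\varepsilon$, it is NP-hard to tell whether aggregation loses a factor of at most $1+\varepsilon$ or at least $(\kappa-\varepsilon)D/\ln D$. This remains true if a fraction $c_\varepsilon/\ln D$ of the total goal may go unmet.
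- **The value of under-delivery (Theorem 3).** If a small constant fraction $\delta$ may go unmet, and $D$ is large in terms of $\delta$, the best polynomial-time factor is $D^{1-\delta+o(\delta)}$ unless P = NP.

The lower bound is our main contribution. The unaggregated problem is convex, yet two blocks make it so hard that, in the worst case and to leading order, an efficient planner can do no better than ignore them. This is so even when the blocks admit a nearly optimal plan.

Section 2 discusses earlier work and §3 gives the model. We prove the guarantee in §4 and the lower bound in §5, and treat constant shortfall in §6. The longer calculations are in the Supplementary Material.

## 2. Literature Review

The closest work is Turner (2012, §6), from which we take the aggregate problem, the scaling step, and the measure of under-delivery. His duality bound follows the aggregation theory of Zipkin (1980). We know of no earlier hardness result or approximation ratio for his fixed-partition problem. Walsh et al. (2010) and Peng and Sandholm (2016) also aggregate audiences, but their algorithms choose the partition.

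Vee et al. (2010) and Bharadwaj et al. (2012) reconstruct optimal plans for convex allocation problems from one dual value per campaign. For a quadratic objective, their rule differs from proportional scaling. Our lower bound concerns the proportional rule, and does not say that compact plans in general are hard to find.

With one block, Turner's scaling step is a form of the matrix scaling method of Sinkhorn and Knopp (1967). It is tied to the entropy objective that Tomlin (2000) proposed for advertising. Agrawal et al. (2018) show that proportional weights give nearly maximum matchings, and Lavastida et al. (2021) extend this to flows. Our convergence proof (Proposition 1) adapts the potential argument of Altschuler et al. (2017) and Chakrabarty and Khanna (2018), and we claim no novelty for it. The new part of §4 is the sharp bound on the *quadratic* cost of the scaled plan.

Restricting flows to those induced by weights is known to cause hardness in Internet routing (Fortz and Thorup 2004, Chiesa et al. 2017). There, traffic is split equally among shortest paths, so flows depend discontinuously on the weights. Here the dependence is continuous. Our reduction starts from Label Cover, whose hardness follows from the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998).

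## 3. The Model

### 3.1. Definitions and Notation

We use the following notation:

- $V$ and $K$ are the sets of viewer types and campaigns.
- $V_k$ is the set of viewer types that campaign $k$ targets.
- $K_v$ is the set of campaigns that target viewer type $v$.
- $s_v>0$ is the expected supply of $v$, and $g_k>0$ is the goal of $k$. Both are rational.
- $G=\sum_k g_k$ is the total goal, and $q_k=g_k/\sum_{v\in V_k}s_v$.

An instance has *overlap at most $D$*, for an integer $D$, if $|K_v|\le D$ for all $v$.

A *plan* consists of proportions $p_{vk}\ge0$ for $k\in K_v$, with $\sum_{k\in K_v}p_{vk}\le1$ for each $v$. Its deliveries, cost and shortfall are

$$d_k=\sum_{v\in V_k}s_vp_{vk},\qquad z=\sum_{v\in V}\sum_{k\in K_v}s_vp_{vk}^2,\qquad \Delta=\sum_{k\in K}(g_k-d_k)^+.$$

The Original Planning Problem (OPP) minimizes $z$ subject to $d_k=g_k$ for all $k$. We assume it is feasible, and write $\mathbf p^*$ for its solution and $z^{OPP}$ for its value. It is a convex quadratic program, so it can be solved in polynomial time.

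Now fix a partition of $V$ into inventory blocks, and let $i(v)$ be the block of $v$. Weights $w_{ik}\ge0$ induce a plan through Turner's disaggregation formula:

$$W_v=\sum_{k\in K_v}w_{i(v),k},\qquad y_v=\frac1{\max(1,W_v)},\qquad p_{vk}=y_v\,w_{i(v),k}. \tag{2}$$

The number $y_v$ is the *yield* of $v$. We write $d_k(\mathbf w)$, $z(\mathbf w)$ and $\Delta(\mathbf w)$ for the quantities of this plan. The Aggregate Planning Problem (APP) has value

$$z^{APP}=\inf\{z(\mathbf w): d_k(\mathbf w)=g_k\ \ \forall k\in K\}\ \ge\ z^{OPP}.$$

*One-block weights* have $w_{ik}=w_k$ for all $i$. They are admissible under every partition.

### 3.2. Performance Metrics

Scaling generally meets the goals only in the limit, so we allow a tolerance. Weights are *$\delta$-feasible* if $\Delta(\mathbf w)\le\delta G$.

A *$(\rho,\delta)$-approximation algorithm* runs in polynomial time and, whenever (APP) is feasible, returns rational $\delta$-feasible weights with $z(\mathbf w)\le\rho\,z^{APP}$. Allowing a tolerance makes the algorithm's task easier, and so strengthens the lower bounds.

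## 4. What Scaling Achieves

Algorithm 1 is Turner's scaling procedure started from a single block, with two additions. Rounding keeps the numbers short, and a cap $\psi$ limits the weights. The cap is needed only in §6.

**Algorithm 1** OneBlockScaling

*Inputs:* a rational tolerance $\delta\in(0,1)$, and a cap $\psi>0$ that is rational or infinite.

1. Set $w_k:=\min(q_k,\psi)$ for all $k$.
2. If $\sum_{k:\,w_k<\psi}(g_k-d_k(\mathbf w))\le\delta G$, return $\mathbf w$.
3. For all $k$, compute $f_k:=g_k/d_k(\mathbf w)$. Define $\hat f_k$ by rounding $f_k-1$ down to a multiple of $\delta^2/4$ and adding 1.
4. Set $w_k:=\min(\psi,\hat f_kw_k)$ for all $k$, and go to step 2.

**PROPOSITION 1.** *Let the overlap be at most $D$, where $D\ge3$. Every iterate of Algorithm 1 satisfies $d_k(\mathbf w)\le g_k$ for all $k$. The algorithm makes at most $|K|+4\delta^{-2}\ln D$ updates, and runs in time polynomial in the input size and $1/\delta$.*

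*Proof.* A bounded potential rises by a fixed amount whenever no new campaign reaches the cap. See §EC.1. □

The cost guarantee rests on an inequality for a single viewer type.

**LEMMA 1.** *Let $D\ge4000$ and $\theta=(\ln D-2)/D$. Let $w_1,\dots,w_D\ge0$ and $p_k=w_k/\max(1,\sum_l w_l)$. If $x_1,\dots,x_D\ge0$ and $\sum_kx_k\le1$, then*

$$\sum_k(x_k-p_k)\ln\Big(1+\frac{Dw_k}2\Big)\le(\kappa+50\theta)\,D\sum_kx_k^2-\theta D\sum_kp_k^2.$$

*Proof.* The claim reduces to an inequality in one variable. See §EC.2. □

**THEOREM 1.** *Let the overlap be at most $D$, where $D\ge4000$. All one-block weights with $d_k(\mathbf w)\le g_k$ for every $k$ satisfy*

$$z(\mathbf w)\le\Big(\frac{\kappa D}{\ln D-2}+50\Big)z^{OPP}.$$

*In particular, Algorithm 1 with $\psi=\infty$ returns $\delta$-feasible weights that satisfy this bound.*

*Proof.* Apply Lemma 1 to each $v$ with $x_k=p^*_{vk}$, padding with zeros if $|K_v|<D$. Multiplying by $s_v$ and summing gives

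$$\sum_k(g_k-d_k(\mathbf w))\ln(1+Dw_k/2)\le(\kappa+50\theta)D\,z^{OPP}-\theta D\,z(\mathbf w).$$

The left side is nonnegative, so $z(\mathbf w)\le(\kappa/\theta+50)z^{OPP}$. The last claim follows from Proposition 1. □

## 5. Hardness with Two Inventory Blocks

### 5.1. The Instances

A *constraint system* over the labels $\{1,\dots,R\}$ has a set $U$ of variables and a nonempty list $E$ of constraints. Each constraint $e$ names two distinct variables and a nonempty set $A_e$ of accepted label pairs. Every variable occurs in some constraint. The system is *$\eta$-unsatisfiable* if no assignment of labels satisfies more than $\eta|E|$ constraints. We use one published result.

**LABEL COVER THEOREM** (Arora et al. 1998, Raz 1998). *For every $\eta>0$ there is an integer $R\ge2$ such that it is NP-hard to distinguish satisfiable from $\eta$-unsatisfiable constraint systems over $R$ labels.*

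The reduction works as follows. The second block can fully serve one label of each variable. The other labels must compete in the first block, where a *ladder* of campaigns has forced the weights to be very large. A violated constraint faces such a competitor on every viewer type it shares. Its campaigns must then fall back on small private viewer types, where concentration is expensive.

Fix a rational $\eta\in(0,1/10]$ and the corresponding $R$. The other parameters are a rational $\sigma\ge1$ and positive integers $n,L,m,b,b'$ with

$$m\ge R,\qquad b<m,\qquad b\le b'\le m,\qquad b+b'\le m+1.$$

Let $\nu_u$ be the fraction of constraints that contain $u$, so that $\sum_u\nu_u=2$.

Campaigns come in *teams* of $n$, and a team's goal is divided equally among its members. There are three kinds of team:

- A *label team* $(u,a)$ for each variable $u$ and label $a$, with goal $4R\nu_u$.
- A *constraint team* for each $e\in E$, with goal $1/|E|$.
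- A *ladder team* $(j,h)$ for each level $j=0,\dots,L$ and each $h\in\mathbb Z_m$, with the goal given below.

Table 1 lists the viewer types. **The selectors form block 2, and all other viewer types form block 1.**

| Viewer type | Supply | Targeted by |
|---|---|---|
| Rung $0$, type $h\in\mathbb Z_m$ | $\sigma/m$ | team $(0,h)$ |
| Rung $j\in\{1,\dots,L\}$, type $h\in\mathbb Z_m$ | $\sigma/m$ | teams $(j,h+1),\dots,(j,h+b)$ and $(j-1,h+1),\dots,(j-1,h+b')$ |
| Hub $(u,a)$ | $8R\nu_u$ | label team $(u,a)$ and all teams of level $L$ |
| Selector $u$ | $4R\nu_u$ | the $R$ label teams of $u$ |
| Witness $(e,a,a')$, for $e$ on $(u,u')$ and $(a,a')\in A_e$ | $1/\lvert E\rvert$ | constraint team $e$ and label teams $(u,a)$, $(u',a')$ |
| One private type per constraint campaign | $1/(n\lvert E\rvert)$ | that campaign alone |

**Table 1** The viewer types of the reduction.

The overlap is at most $(m+1)n$. No two viewer types have the same set $K_v$, as in Turner's model. Each rung has total supply $\sigma$, and the private types have total supply 1.

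Call the hubs, selectors and witnesses the *core*. Its total supply $S$ satisfies $16R^2\le S\le 17R^2+8R\le21R^2$. The label goals sum to $8R^2$, and the constraint goals sum to 1.

Each level $j<L$ has total goal $\sigma$. Level $L$ has total goal

$$\sigma+S-8R^2-1-\eta. \tag{3}$$

A level's goal is divided equally among its $m$ teams. Thus $G=(L+1)\sigma+S-\eta$.

The *weight of a team* is the sum of its members' weights, taken in block 1 unless stated otherwise. We write $\Omega_j$ for the total weight of level $j$.

**EXAMPLE 1.** *Take $m=3$, $b=1$ and $b'=2$, and let every team of level $j$ have weight $\omega_j$. Level $j$ can receive two thirds of rung $j$ only if $\omega_j\ge4\omega_{j-1}$. About $\log_4 n$ such rungs therefore raise a campaign's weight from $1/n$ to $1$, while each rung costs only $O(\sigma/n)$. This is the source of the factor $D/\ln D$.*

### 5.2. Properties of the Instances

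For any plan, let $F$ be the number of impressions delivered from private types. Let $\alpha_j$ be the fraction of the supply of rung $j$ that goes to level $j$.

**LEMMA 2.** *Every plan satisfies $z\ge F^2$, and*

$$\sigma(1-\alpha_j)\le\eta+F+\Delta\qquad\text{for } j=0,\dots,L. \tag{4}$$

*Proof.* Each private type serves one campaign, and their supplies sum to 1. Cauchy–Schwarz therefore gives $z\ge F^2$.

The label teams, the constraint teams and levels $j,\dots,L$ have total goal $(L-j+1)\sigma+S-\eta$. They receive $\sigma\alpha_j$ from rung $j$, at most $(L-j)\sigma$ from higher rungs, at most $S$ from the core, and $F$ from private types. They target nothing else, which gives (4). □

Define

$$B=\frac{L\sigma}{bn},\qquad T=B+\frac{\sigma+21R^2+1}{n}.$$

**LEMMA 3.** *For every constraint system, (APP) is feasible and $z^{OPP}\le T$. If the system is satisfiable, then $z^{APP}\le T$.*

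*Proof.* We exhibit weights that meet or exceed every goal, and lower them until all goals are met exactly. See §EC.3. □

**LEMMA 4.** *If the system is $\eta$-unsatisfiable, then all weights with $\Omega_L\ge16R^2n/\eta$ satisfy $F+\Delta\ge1-2\eta$.*

*Proof.* For each variable $u$, *choose* a label whose team receives the most from selector $u$. An unchosen label team of $u$ receives at most $2R\nu_u$ from the selector. It receives at most $R\nu_u$ from witnesses, since it targets at most $R$ witnesses of each constraint containing $u$.

Call $u$ *weak* if one of its unchosen label teams has weight below $\Omega_L/16$. By (2), this team receives at most $1/16$ of its hub, that is, at most $R\nu_u/2$ impressions. Its shortfall is then at least $R\nu_u/2\ge\nu_u$. So the fraction of constraints that contain a weak variable is at most $\Delta_{\rm lab}$, the total shortfall of the label campaigns.

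Let $E'$ be the set of constraints that are violated by the chosen labels and contain no weak variable. Then

$$|E'|/|E|\ge1-\eta-\Delta_{\rm lab}.$$

Every witness $v$ of a constraint in $E'$ is targeted by an unchosen label team, so $W_v\ge\Omega_L/16$.

Consider a campaign $k$ in the team of such a constraint. Its goal and its private supply both equal $g_k=1/(n|E|)$. If its weight is at least 1, it receives all of its private type. Otherwise it receives at most $16R^2/(\Omega_L|E|)\le\eta g_k$ from its witnesses, of which there are at most $R^2$. In both cases, its private delivery plus its shortfall is at least $(1-\eta)g_k$. Summing over these campaigns,

$$F+\Delta-\Delta_{\rm lab}\ge(1-\eta)\frac{|E'|}{|E|}\ge\frac{|E'|}{|E|}-\eta\ge1-2\eta-\Delta_{\rm lab}.\qquad\square$$

### 5.3. The Sharp Threshold

**THEOREM 2.** *For every $\varepsilon\in(0,\kappa)$ there are $c>0$ and $D_0$ such that the following holds for each fixed $D\ge D_0$. Among instances with overlap at most $D$, two inventory blocks and feasible (APP), it is NP-hard to distinguish between these cases:*

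*(a) $z^{APP}\le(1+\varepsilon)\,z^{OPP}$.*

*(b) All $(c/\ln D)$-feasible weights satisfy $z(\mathbf w)\ge(\kappa-\varepsilon)\dfrac{D}{\ln D}\,z^{OPP}$.*

*Proof.* **Parameters.** Let $\beta^*=1-1/(2r)=0.323\ldots$. By (1), $(1-\beta^*)/\beta^*=\exp(r)$, and hence

$$\kappa=2(\beta^*)^2\ln\frac{1-\beta^*}{\beta^*}.$$

Choose $\eta$ so that $(1-\eta)^{-2}<1+\varepsilon$ and $(1-3\eta)^2\kappa>\kappa-\varepsilon$. This fixes $R$. For $m\ge\max(R,4)$, set

$$b=\lfloor\beta^*m\rfloor,\quad b'=m-b,\quad\beta=\frac bm,\quad\sigma=\frac1\beta,\quad\Lambda=\Big(\frac{1-\beta}\beta\Big)^2,\quad\kappa_m=\frac{\beta^2\ln\Lambda}{1+1/m}.$$

Since $\kappa_m\to\kappa$, we can fix $m$ with $(1-3\eta)^2\kappa_m>\kappa-\varepsilon$. Finally, let $n=\lfloor D/(m+1)\rfloor$, and let $L$ be the least integer with $\Lambda^L\ge D\lceil\log_2D\rceil$.

The instance has overlap at most $D$ and can be built in time polynomial in $D$ and the size of the system. By Lemma 3, (APP) is feasible. As $D\to\infty$, uniformly over constraint systems,

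$$B=(1+o(1))\frac{\ln D}{\kappa_mD},\qquad T=(1+o(1))B,\qquad G=O(\ln D). \tag{5}$$

Choose $c>0$ so that $cG/\ln D\le\eta/m$ for all large $D$.

**Satisfiable systems give (a).** By Lemmas 2 and 3, the plan $\mathbf p^*$ has $F\le\sqrt T$, which is at most $\eta$ for large $D$. Since $\sigma\ge2$, inequality (4) gives $\alpha_j\ge1-\eta$.

For $j\ge1$, each viewer type of rung $j$ is targeted by $bn$ campaigns of level $j$. By Cauchy–Schwarz, the rung costs at least $\sigma\alpha_j^2/(bn)$. Thus $z^{OPP}\ge(1-\eta)^2B$, whereas $z^{APP}\le T$. Now (5) gives (a) for large $D$.

**$\eta$-unsatisfiable systems give (b).** Let $\mathbf w$ be $(c/\ln D)$-feasible, so that $\Delta(\mathbf w)\le\eta/m$. We claim that $F\ge1-3\eta$.

First we equalize the ladder. Let $\omega_j$ be the smallest team weight on level $j$. Form $\mathbf w'$ by giving every campaign of level $j$ the weight $\omega_j/n$, for each $j$. No $W_v$ increases, so no yield decreases. Label and constraint campaigns therefore lose no impressions, and $F$ is unchanged.

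A team that attained $\omega_j$ keeps its team weight, so its total delivery does not fall. By cyclic symmetry, all campaigns of a level now receive the same amount. The level's new shortfall is thus at most $m$ times the old shortfall of that team. Hence $\Delta(\mathbf w')\le m\Delta(\mathbf w)\le\eta$.

Suppose that $F<1-3\eta$. Applied to $\mathbf w'$, inequality (4) gives $\sigma(1-\alpha_j)\le1$, that is, $\alpha_j\ge1-\beta$. On rung 0 this yields $\omega_0\ge1/2$. On rung $j\ge1$ it yields

$$1-\beta\le\frac{b\,\omega_j}{b\,\omega_j+b'\omega_{j-1}},\qquad\text{so}\qquad\omega_j\ge\Lambda\,\omega_{j-1}.$$

So $\mathbf w'$ has $\Omega_L\ge m\Lambda^L/2\ge D\log_2D$, which exceeds $16R^2n/\eta$ for large $D$. Lemma 4 now gives $F\ge1-3\eta$, a contradiction. This proves the claim.

By Lemma 2, $z(\mathbf w)\ge(1-3\eta)^2$. Since $z^{OPP}\le T$, (5) and the choice of $m$ give (b) for large $D$. □

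The instances in case (b) show, with no complexity assumption, that the constant $\kappa$ in Theorem 1 cannot be lowered. Theorem 2 also limits every efficient replacement for Turner's heuristic and for his duality bound.

**COROLLARY 1.** *Assume P ≠ NP, and let $\varepsilon\in(0,\kappa)$. There is $c>0$ such that the following hold for two-block instances with feasible (APP).*

*(i) For each large $D$, there is no $\big((\kappa-\varepsilon)D/\ln D,\ c/\ln D\big)$-approximation algorithm for overlap at most $D$.*

*(ii) For each large $D$, no polynomial-time lower bound on $z^{APP}$ is always within a factor $(\kappa-\varepsilon)D/\ln D$ of $z^{APP}$ for overlap at most $D$.*

*(iii) With unrestricted overlap, there is no $\big(|K|^{1-\varepsilon},\ c/\ln|K|\big)$-approximation algorithm.*

*Proof.* Apply Theorem 2 with an $\varepsilon'$ such that $(\kappa-\varepsilon')/(1+\varepsilon')>\kappa-\varepsilon$. Comparing the algorithm's cost, or the lower bound, with $z^{OPP}$ would distinguish (a) from (b). This proves (i) and (ii).

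For (iii), note that $D_0$ does not depend on the constraint system. Let $N=R|U|+|E|$, and take $D=N^\ell$ for a fixed integer $\ell>1/\varepsilon$. The reduction remains polynomial. For large $N$, the number of campaigns $|K|=n(m(L+1)+N)$ lies between $D$ and $2N^{\ell+1}$. The gap between (a) and (b) is of order $N^\ell/\ln N$, which exceeds $|K|^{1-\varepsilon}$ for large $N$. □

## 6. Planning with a Constant Shortfall

The tolerance in Theorem 2 shrinks slowly as $D$ grows. A network might instead accept a fixed fraction of under-delivery. This lowers the exponent of $D$ by about that fraction.

**THEOREM 3.** *(a) Fix $\delta\in(0,1)$ and $0<t<\delta/(1+\delta)$. For all sufficiently large $D$, there is a $(D^{1-t},\delta)$-approximation algorithm for overlap at most $D$ and any partition.*

*(b) Assume P ≠ NP. For every $\varepsilon>0$ there is $\delta_0>0$ such that, for each fixed $\delta\in(0,\delta_0)$ and all sufficiently large $D$, there is no $(D^{1-(1+\varepsilon)\delta},\delta)$-approximation algorithm for overlap at most $D$ and two blocks.*

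*Proof.* Part (a) uses Algorithm 1 with a cap near $D^{-t}$; see §EC.4.

For (b), choose $\eta$ with $(1-3\eta)^{-1}<1+\varepsilon$. Use the instances of §5.1 with

$$L=\Big\lfloor\frac{1-3\eta}\delta\Big\rfloor-1-21R^2,\quad m=\lceil D^{1/L}\rceil,\quad b=1,\quad b'=m,\quad\sigma=1,\quad n=\Big\lfloor\frac D{m+1}\Big\rfloor.$$

For small $\delta$ we have $L\ge2$ and $1/L<(1+\varepsilon)\delta$. For large $D$ we have $m\ge R$. If the system is satisfiable, Lemma 3 gives $z^{APP}\le T=O(D^{1/L-1})$.

Now let the system be $\eta$-unsatisfiable, and let $\mathbf w$ be $\delta$-feasible. Since $G\le L+1+21R^2$, we have $\Delta\le1-3\eta$. Suppose that $F<\eta$. Then (4) gives $\alpha_j\ge\eta$ for all $j$.

On rung 0 we have $\alpha_0\le\Omega_0/m$. Each viewer type of rung $j\ge1$ is targeted by all of level $j-1$ and one team of level $j$, so $\alpha_j\le\Omega_j/(m\Omega_{j-1})$. For large $D$ it follows that

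$$\Omega_L\ge(\eta m)^{L+1}\ge\eta^{L+1}mD\ge16R^2n/\eta.$$

Lemma 4 gives $F\ge\eta$, a contradiction. Hence $z(\mathbf w)\ge\eta^2$.

For large $D$ we have $D^{1-(1+\varepsilon)\delta}\,T<\eta^2$, so the stated algorithm would distinguish the two kinds of system. □

## 7. Conclusions

We have determined the worst-case approximability of planning with fixed inventory blocks, assuming P ≠ NP. If the permitted shortfall is a positive fraction of order $o(1/\ln D)$, the best polynomial-time ratio is $(\kappa+o(1))D/\ln D$. Scaling from a single block attains it, and two blocks suffice for the lower bound. A small constant shortfall lowers the exponent only slightly.

These are asymptotic worst-case statements. The value of $D_0$ depends on the Label Cover alphabet and is large, so nothing here conflicts with the good performance Turner observed on random instances. A planner who needs a stronger guarantee must restrict the instances, refine the blocks, or change the disaggregation rule. The best ratio for small overlap remains open.

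## References

Agrawal, S., M. Zadimoghaddam, V. Mirrokni. 2018. Proportional allocation: Simple, distributed, and diverse matching with high entropy. *Proceedings of ICML*.

Altschuler, J., J. Weed, P. Rigollet. 2017. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Advances in Neural Information Processing Systems* **30**.

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* **45**(3) 501–555.

Bharadwaj, V., P. Chen, W. Ma, C. Nagarajan, J. Tomlin, S. Vassilvitskii, E. Vee, J. Yang. 2012. SHALE: An efficient algorithm for allocation of guaranteed display advertising. *Proceedings of KDD*.

Chakrabarty, D., S. Khanna. 2018. Better and simpler error analysis of the Sinkhorn-Knopp algorithm for matrix scaling. arXiv:1801.02790.

Chiesa, M., G. Kindler, M. Schapira. 2017. Traffic engineering with equal-cost-multipath: An algorithmic perspective. *IEEE/ACM Transactions on Networking* **25**(2).

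Fortz, B., M. Thorup. 2004. Increasing Internet capacity using local search. *Computational Optimization and Applications* **29**(1) 13–48.

Lavastida, T., B. Moseley, R. Ravi, C. Xu. 2021. Learnable and instance-robust predictions for online matching, flows and load balancing. *Proceedings of ESA*. arXiv:2011.11743.

Peng, F., T. Sandholm. 2016. Scalable segment abstraction method for advertising campaign admission and inventory allocation optimization. *Proceedings of IJCAI*.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* **27**(3) 763–803.

Sinkhorn, R., P. Knopp. 1967. Concerning nonnegative matrices and doubly stochastic matrices. *Pacific Journal of Mathematics* **21**(2) 343–348.

Tomlin, J. A. 2000. An entropy approach to unintrusive targeted advertising on the Web. *Computer Networks* **33** 767–774.

Turner, J. 2012. The planning of guaranteed targeted display advertising. *Operations Research* **60**(1) 18–33.

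Vee, E., S. Vassilvitskii, J. Shanmugasundaram. 2010. Optimal online assignment with forecasts. *Proceedings of ACM EC*.

Walsh, W. E., C. Boutilier, T. Sandholm, R. Shields, G. Nemhauser, D. C. Parkes. 2010. Automated channel abstraction for advertising auctions. *Proceedings of AAAI*.

Zipkin, P. H. 1980. Bounds for aggregating nodes in network problems. *Mathematical Programming* **19**(1) 155–177.

---

# Supplementary Material

## EC.1. Proof of Proposition 1

Initially $d_k\le g_k$, since $w_k\le q_k$ and yields are at most 1. If this holds before an update, then $w_k$ is multiplied by some $t_k\in[1,f_k]$. No yield increases, so the new delivery is at most $f_kd_k=g_k$.

Let $\chi(W)=\min(W,1)+\ln^+W$. This function is concave, and $\chi'(W_v)=y_v$. Define the potential

$$\Phi(\mathbf w)=\sum_kg_k\ln w_k-\sum_vs_v\chi(W_v).$$

**Progress.** By concavity, an update raises $\Phi$ by at least

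$$\sum_k\big[g_k\ln t_k-d_k(t_k-1)\big].$$

Each term is nonnegative, because it vanishes at $t_k=1$ and increases on $[1,f_k]$. Put $\gamma_k=1-d_k/g_k$. If $k$ is below the cap after the update, then $t_k=\hat f_k$ and $\ln(f_k/\hat f_k)\le\delta^2/4$. Its term is then at least

$$g_k\big(-\ln(1-\gamma_k)-\gamma_k-\delta^2/4\big)\ge g_k\big(\gamma_k^2/2-\delta^2/4\big).$$

At most $|K|$ updates bring a new campaign to the cap. In every other update, the failed test in step 2 and Cauchy–Schwarz give $\sum_{k:\,w_k<\psi}g_k\gamma_k^2\ge\delta^2G$. So $\Phi$ rises by at least $\delta^2G/4$.

**Range.** Let $\mathbf w^0$ be the initial weights. For every iterate and every $k$,

$$\ln\frac{w_k}{w_k^0}\le\ln^+w_k+\ln D-1+\frac{\min(w_k,1)}{Dq_k}.$$

If $w_k^0=q_k$, this follows from $\ln x\le\ln D-1+x/D$. Otherwise $w_k=w_k^0=\psi$, and the right side is positive. Moreover,

$$\sum_kg_k\ln^+w_k=\sum_vs_v\sum_{k\in K_v}p^*_{vk}\ln^+w_k\le\sum_vs_v\ln^+W_v,$$

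$$\sum_k\frac{g_k\min(w_k,1)}{Dq_k}=\sum_v\frac{s_v}D\sum_{k\in K_v}\min(w_k,1)\le\sum_vs_v\min(W_v,1).$$

Since $\sum_vs_v\chi(W_v^0)\le\sum_vs_vW_v^0\le G$, we obtain $\Phi(\mathbf w)-\Phi(\mathbf w^0)\le G\ln D$. The bound on the number of updates follows.

**Bit lengths.** Feasibility gives $q_k\le1$, so

$$f_kw_k=\frac{g_k}{\sum_{v\in V_k}s_vy_v}\le\max\big(1,|K|\max_lw_l\big).$$

After $j$ updates, all weights therefore lie between their initial values and $|K|^j$. The multipliers $\hat f_k$ have a fixed common denominator. Thus all numbers have polynomial length. □

## EC.2. Proof of Lemma 1

The function $2r-1-\exp(-r)$ is increasing and changes sign between $0.7388$ and $0.739$. Put $\lambda=1-r$ and $\mu=3r-2$. Then

$$0<\lambda<0.27,\qquad0<\mu<0.217,\qquad\kappa>0.154,\qquad\lambda+\mu=2r-1=\exp(-r).$$

**LEMMA EC.1.** *For all real $t$,*

$$H(t):=(t-\lambda)\exp(t)+\lambda+\mu-\frac{((t+\mu)^+)^2}{4\kappa}\ge0.$$

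*Proof.* The minimum of $(t-\lambda)\exp(t)$ is $-\exp(-r)$, attained at $t=-r$. This settles the range $t\le-\mu$.

Using $\exp(r)=1/(2r-1)$, $r-\lambda=2r-1$ and $r+\mu=2(2r-1)$, we find

$$H(r)=2r-\frac{(2r-1)^2}\kappa=0,\qquad H'(r)=\frac{2r}{2r-1}-\frac{2r-1}\kappa=0.$$

For $t>-\mu$, the second derivative $H''(t)=(t-\lambda+2)\exp(t)-1/(2\kappa)$ is increasing, and $H''(r)>5-3.3>0$. So there is $t_0\in[-\mu,r)$ such that $H$ is concave on $[-\mu,t_0]$ and convex on $[t_0,\infty)$.

On the convex part, $H$ lies above its tangent at $r$, which is zero. On the concave part, $H$ is nonnegative at both endpoints and hence throughout. □

*Proof of Lemma 1.* Let $\mathbb E$ denote the average over $k=1,\dots,D$. Write $X=Dx_k$, $P=Dp_k$ and $\varphi=\ln(1+Dw_k/2)$. We must show that

$$\mathbb E[(X-P)\varphi]\le(\kappa+50\theta)\,\mathbb E[X^2]-\theta\,\mathbb E[P^2]. \tag{EC.1}$$

Note that $P\le D$ and $\theta\le0.0016$. Both $(\ln P-2)/P$ and $(\ln P+\mu)^2/P$ decrease for $P\ge50$. Evaluating the first at $D$ and the second at 50 gives

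$$P(\ln P-2)\ge\theta P^2\quad\text{and}\quad\frac{(\ln P+\mu)^2}{4\kappa}\le0.6P\qquad\text{for }50\le P\le D. \tag{EC.2}$$

**Case 1: $\sum_kw_k<1$.** Here $\varphi=\ln(1+P/2)$. Since $X\varphi\le\kappa X^2+\varphi^2/(4\kappa)$, it suffices to show that

$$P\varphi-\frac{\varphi^2}{4\kappa}\ge\theta P^2.$$

For $P\le50$, concavity gives $0.06P\le\varphi\le P/2$. The left side is then at least $0.06P(P-0.82P)\ge\theta P^2$. For $P\ge50$, we have $\ln P-0.7\le\varphi\le\ln P$, and (EC.2) applies.

**Case 2: $\sum_kw_k\ge1$.** Put

$$\tau=\tfrac12\sum_kw_k\ge\tfrac12,\qquad Q=\frac{1+\tau P}{1+\tau},\qquad\xi=\mathbb E[X]\le1.$$

Then $\mathbb E[P]=\mathbb E[Q]=1$ and $\varphi=\ln Q+\ln(1+\tau)$. Since $X\ge0$,

$$X(\ln Q+\mu)\le\kappa X^2+\frac{((\ln Q+\mu)^+)^2}{4\kappa}.$$

Rearranging gives

$$(X-P)\ln Q\le\kappa X^2+\mu(1-X)+\lambda(1-Q)-\Gamma, \tag{EC.3}$$

where

$$\Gamma=P\ln Q+\lambda(1-Q)+\mu-\frac{((\ln Q+\mu)^+)^2}{4\kappa}=H(\ln Q)+(P-Q)\ln Q.$$

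As $Q$ lies between 1 and $P$, we have $(P-Q)\ln Q\ge0$. So $\Gamma\ge0$ by Lemma EC.1. If $P\ge50$, then $P/3\le Q\le P$, and (EC.2) gives

$$\Gamma\ge P(\ln P-\ln3-0.27-0.6)\ge P(\ln P-2)\ge\theta P^2.$$

Thus $\Gamma\ge\theta P^2-50\theta P$ for every $k$. Averaging (EC.3) now yields

$$\mathbb E[(X-P)\varphi]\le\kappa\,\mathbb E[X^2]-\theta\,\mathbb E[P^2]+50\theta-(1-\xi)\big(\ln(1+\tau)-\mu\big).$$

Finally, $1\le\xi^2+2(1-\xi)\le\mathbb E[X^2]+2(1-\xi)$, and $\ln(1+\tau)-\mu\ge0.18\ge100\theta$. These two facts give (EC.1). □

## EC.3. Proof of Lemma 3

A *class* is a label team, a constraint team, or an entire level. Weights are *uniform* if, in each block, they are constant on each class. By symmetry, uniform weights give all campaigns of a class the same delivery.

**LEMMA EC.2.** *Suppose uniform weights meet or exceed the goals of a family $\mathcal C$ of classes. Then the weights of each class in $\mathcal C$ can be multiplied by a factor in $[0,1]$ so that all goals in $\mathcal C$ are met exactly.*

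*Proof.* The vectors of factors that meet or exceed these goals form a nonempty compact set. Take one with the smallest sum. If a class is over-delivered, its factor is positive and can be lowered slightly without violating its goal. No yield falls, so no other class loses impressions. This contradicts minimality. □

Fix an assignment of labels, taking a satisfying one if it exists, and call its labels *chosen*. A witness is *open* if both of its labels are chosen. A satisfied constraint has exactly one open witness, and a violated constraint has none.

**Feasibility of (APP).** Let $M\ge1$ be large. Start from the uniform weights with these team weights:

- Each team of level $j$ has weight $M^j$.
- Each chosen label team has weight 0 in block 1 and weight 1 in block 2.
- Each unchosen label team has weight $mM^L$ in block 1 and weight 0 in block 2.
- A constraint team has weight 1 if its constraint is satisfied, and weight $n$ otherwise.

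Each unchosen label team receives half of its hub, which covers its goal. Apply Lemma EC.2 to these teams. Each now receives exactly $4R\nu_u$, of which at most $R\nu_u$ comes from witnesses. It therefore receives at least $3/8$ of its hub, so its weight is at least $\frac35mM^L\ge M$.

We check the remaining goals.

- A chosen label team receives its whole selector and nothing else, which is exactly its goal.
- A satisfied constraint team receives its whole open witness. A violated one receives all of its private types.
- Level 0 receives all of rung 0.
- Let $\alpha=bM/(bM+b')$. For $1\le j<L$, level $j$ receives $\sigma\alpha$ from rung $j$ and $\sigma(1-\alpha)$ from rung $j+1$.

It remains to check level $L$. Every core type has $W_v\ge1$ and is fully allocated. The label teams take exactly $8R^2$. The constraint teams take at most 1 from open witnesses and at most $R^2n/M$ from the other witnesses. Level $L$ therefore receives at least

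$$\sigma\alpha+S-8R^2-1-R^2n/M.$$

This exceeds (3) when $M$ is large. Applying Lemma EC.2 to all classes now gives uniform weights that are feasible for (APP).

**Cost for a satisfiable system.** On a viewer type of rung $j\ge1$, each campaign is one of at least $bn$ campaigns with equal weight. Its proportion is thus at most $1/(bn)$, and these rungs cost at most $B$ in total.

On rung 0 and the core, proportions are at most $1/n$, so the cost there is at most $(\sigma+S)/n$. If all constraints are satisfied, every constraint campaign has weight at most $1/n$, and the private types cost at most $1/n^2$. Hence $z^{APP}\le T$.

**The bound on $z^{OPP}$ for every system.** Build a plan directly, dividing each allotment equally among the recipient's campaigns that target the viewer type.

1. Give each constraint team one whole witness, using the open one if it exists.
2. Give every other witness to one of its unchosen label teams.
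3. Give each selector to its chosen label team.
4. Complete the goal of each unchosen label team from its hub, and give the rest of the hubs to level $L$.
5. Give rung $j$ to level $j$, for every $j$.

All goals are met exactly, except that level $L$ has a surplus of $\eta$. Remove it by scaling that level's allocation down. No private type is used, and the bounds on proportions above still hold. Thus $z^{OPP}\le T$. □

## EC.4. Proof of Theorem 3(a)

Since $t/(1-t)<\delta$, we can fix a rational $\delta'$ with $0<\delta'<\delta-t/(1-t)$. Run Algorithm 1 with tolerance $\delta'$ and cap $\psi=1/\lceil D^t\rceil$. If its output $\mathbf w$ is $\delta$-feasible, return it. Otherwise, return the output of Algorithm 1 with tolerance $\delta'$ and no cap.

**Cost of the capped weights.** Let

$$A=\sum_kd_k(\mathbf w)\,w_k=\sum_{v,k}s_vp_{vk}w_k\ge z(\mathbf w).$$

Since $D\psi\ge1$ and $W_v\le D\psi$, we have $w_k\le D\psi\,p_{vk}$ for $k\in K_v$. Using $d_k\le g_k$ and Cauchy–Schwarz,

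$$A\le\sum_{v,k}s_vp^*_{vk}w_k\le\Big(z^{OPP}\sum_{v}\sum_{k\in K_v}s_vw_k^2\Big)^{1/2}\le\big(z^{OPP}D\psi A\big)^{1/2}.$$

Hence $z(\mathbf w)\le D\psi\,z^{OPP}\le D^{1-t}z^{OPP}$.

**Shortfall of the capped weights.** Put $\varphi_k=\ln(1+Dw_k)$. Fix $v$, and write $Y=1/y_v\ge1$, $p_k=p_{vk}$ and $x_k=p^*_{vk}$. Then $\varphi_k\le\ln Y+\ln(1+Dp_k)$, and

$$x_k\ln\frac{1+Dp_k}{1+Dx_k}\le\frac{Dx_kp_k}{1+Dx_k}\le p_k.$$

Summing over $K_v$ gives

$$\sum_kx_k\varphi_k\le\ln Y+\sum_kx_k\ln(1+Dx_k)+\sum_kp_k.$$

We also have $\sum_kp_k\varphi_k\ge\ln Y$. This is clear if $Y=1$. If $Y>1$, it follows from $\varphi_k\ge\ln Y+\ln(Dp_k)$, because the $p_k$ then form a distribution with entropy at most $\ln D$.

Subtract the second inequality from the first, multiply by $s_v$, and sum over $v$. Jensen's inequality with weights $s_vp^*_{vk}/G$ gives

$$\sum_k(g_k-d_k(\mathbf w))\,\varphi_k\le G+G\ln\big(1+Dz^{OPP}/G\big).$$

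All terms on the left are nonnegative. If $z^{OPP}\le GD^{t-1}$, the campaigns at the cap therefore have total shortfall at most

$$G\,\frac{1+\ln(1+D^t)}{\ln(1+D\psi)}=\Big(\frac t{1-t}+o(1)\Big)G.$$

The other campaigns have total shortfall at most $\delta'G$. So $\mathbf w$ is $\delta$-feasible for large $D$.

**The uncapped run.** For large $D$, the second run is thus needed only if $z^{OPP}>GD^{t-1}$. Its output is $\delta'$-feasible. Since proportions are at most 1, its cost is at most $\sum_kd_k\le G<D^{1-t}z^{OPP}$. In both cases the returned weights cost at most $D^{1-t}z^{APP}$. □
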